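# Pruning in Batches: Nearly optimal amortized point location and fast ball range searching for real input

Claude

*Autonomous unpublished manuscript*

## Abstract

Enclosing ball algorithms spend most of their time testing the same $n$ points in $\mathbb R^d$ against one ball after another. This paper shows that these tests can be shared when $n$ is very large compared with $d$. All algorithms are randomized, run on the real RAM and accept arbitrary real input.

For every fixed $\delta>0$, the points can be located in an arrangement of $N$ hyperplanes in expected time $O(d^{1+\delta}\log N)$ per point, plus an overhead of $N^{O(d^{1+\delta})}$. For $N\ge d^2$ the cost per point is within a factor $O(d^\delta)$ of the information bound. Earlier general bounds were at least quadratic in $d$.

Likewise, $q$ adaptively chosen ball counting queries take expected time $O(nd^{1+\delta}\log q)+q^{O(d^{1+\delta})}$ in total. One application is an exact solver for the minimal enclosing ball.

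## 1. Introduction

The Minimal Enclosing Ball (MEB) problem asks for the smallest ball containing a set $P$ of $n$ points in $\mathbb R^d$. Most solvers walk through $P$ repeatedly to find the points outside a trial ball. Each walk costs $\Theta(nd)$.

Tian's Pruning Bouncing Bubble algorithm [1] aims to pay this cost only once. It tries to discard most points in about $O(nd)$ time and to pass the rest to an accurate or exact solver. Its pruning rule is not safe, as Section 3 shows. But it raises a basic question: how much work per point is needed before later tests can ignore most points?

We show that, for large $n$, little more than the cost of reading the point is enough.

The machine adds, subtracts, multiplies, divides and compares reals at unit cost, and can make random choices. It has no floor or logarithm operation. Throughout, $d\ge2$, logarithms are to base 2, and $\delta\in(0,1]$ is fixed. Hidden constants depend only on $\delta$. Answers are always correct, and general position is not assumed.

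**Theorem 1 (point location).** Given $n$ points and $N\ge2$ hyperplanes in $\mathbb R^d$, we can give each point a pointer to its vector of signs with respect to all the hyperplanes, in expected time
$$O(nd^{1+\delta}\log N)+N^{O(d^{1+\delta})}.$$

For $N\ge d^2$, a generic arrangement has at least $\binom Nd\ge N^{d/2}$ cells. There are then at least $N^{nd/2}$ possible answers, so $\Omega(nd\log N)$ comparisons are necessary. Theorem 1 nearly meets this bound while counting all arithmetic as well.

**Theorem 2 (pruning for all balls at once).** Let $r\ge2$ be an integer. In expected time $O(nd^{1+\delta}\log r)+r^{O(d^{1+\delta})}$, the set $P$ can be split into $r^{O(d^{1+\delta})}$ classes with the following property. Given any ball or halfspace, in time $r^{O(d^{1+\delta})}$ we can mark each class as strictly inside, on the boundary, outside, or undecided. The undecided classes hold at most $n/r$ points.

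Taking $r=q\ge2$ and testing the undecided points directly gives the bound for $q$ counting queries stated in the abstract.

**Corollary 3.** The exact MEB can be computed in expected time $O(nd^{1+\delta})+2^{O(d^{1+\delta})}$.

All three overheads are exponential in $d$. The results determine the cost per point up to a factor $d^\delta$ in Theorem 1 (for $N\ge d^2$) and Corollary 3. They give no improvement when $n$ is polynomial in $d$.

The method evaluates $O(d)$ sampled linear forms on many points at once by rectangular matrix multiplication. Each point then needs a basis of these forms in which most other forms can be evaluated without heavy cancellation. This basis depends on the point, and the values may differ by arbitrarily many orders of magnitude. The main step, Lemma 6, finds it with about $d^{1+\delta}$ cheap tests.

Section 2 reviews related work, and Section 3 collects the lemmas we need. Section 4 presents the basic location algorithm and proves Theorem 1. Section 5 gives the pruning algorithm and the exact solver, and Section 6 concludes.

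## 2. Related Works

### Point location

Meiser [2] achieved query time polynomial in $d$ and logarithmic in $N$. Ezra, Har-Peled, Kaplan and Sharir [3] reduced it to $O(d^3\log N)$. Both structures use storage at least exponential in $d$.

Hopkins, Kane, Lovett and Mahajan [4] constructed linear decision trees of expected depth $O(d\log^2d\log N)+d^{1+o(1)}$. Each node evaluates a general linear form, so following such a tree costs about $d^2\log N$ operations. These results handle one point at a time, whereas Theorem 1 is amortized over a batch.

### Partitions with low crossing number

Partitions that every hyperplane crosses only sparsely go back to Chazelle and Welzl [5] and Matoušek [6], who treat $d$ as a constant. Section 5 uses their ideas of test sets and reweighting. The new feature of Theorem 2 is the nearly linear dependence on $d$ of the cost per point.

### Exact solvers

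Clarkson's sampling algorithm [7] makes $O(d)$ walks in expectation. Combined with Gärtner's algorithm, it finds the exact MEB in expected time $O(d^2n)+2^{O(\sqrt{d\log d})}$ [8]. The term $d^2n$ also appears in the recent strongly polynomial bound $O(d^2n+d^{50})$ for linear programming [9].

### Other borrowed ideas

Inferring most signs from a random sample by a symmetry argument follows Kane, Lovett, Moran and Zhang [10]. Our good bases are the approximate barycentric spanners of Awerbuch and Kleinberg [11]. Lemma 2 uses the forest sampling argument of Karger, Klein and Tarjan [12].

## 3. Preliminary

Lemma 7 of [1] takes a ball $B(C,\rho)$ smaller than the MEB whose $(1+\epsilon)$ expansion covers $P$, and discards the points in $B(C,(1-\epsilon)\rho)$. Consider
$$P=\{(24,7),\,(-24,7),\,(0,-25)\},\qquad C=(0,-7),\quad\rho=24,\quad\epsilon=1/6 .$$
The MEB has radius 25, and $B(C,28)$ covers $P$. The point $(0,-25)$ is at distance $18<20$ from $C$, so it is discarded. The optimal radius then falls to 24. We therefore prune only by certified signs.

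**Lemma 1 (Lotti and Romani [13]).** There is an integer $b=b(\delta)$ such that an $m^b\times m$ matrix can be multiplied by an $m\times m$ matrix in $O(m^{b+1+\delta})$ arithmetic operations.

This is their theorem that $\omega(b,1,1)-b\to1$ as $b\to\infty$. Hence one $m\times m$ matrix can be applied to $n'$ vectors in time $O(n'm^{1+\delta})+m^{O(1)}$.

**Definition: tests.** Let $m\ge8$. Let $u_i=\log|y_i|$, for $i\in V$, be the logarithms of $k\le m$ nonzero reals.

- A *constant* is a number $(\log x)/q$, where $x>0$ is known and $q\le m^{O(1)}$ is a positive integer.
- A *test* compares a constant with a combination of at most four $u_i$, with integer coefficients of size $m^{O(1)}$.

A test takes $O(\log m)$ operations on the $y_i$, by clearing the denominator and repeated squaring. Constants are handled in the same way, so no logarithm is ever computed. The constants in any one call below have a common denominator of size $m^{O(1)}$.

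Our procedures access $u$ only through tests. All their other work is called *planning*. They may abort, with probability at most $m^{-C}$ for any desired constant $C$, but they never return a wrong answer. The notation $\tilde O$ hides powers of $\log m$.

**Lemma 2.** The signs of $m^{O(1)}$ given functions $v_e=u_i-u_j-\tau_e$, with constants $\tau_e$, can be found with $\tilde O(k)$ tests.

*Proof:* Regard $e$ as an edge between $i$ and $j$. Let $U$ be the set of edges whose sign is still unknown. Draw $4k$ independent uniform edges from $U$, find their signs, and sort them by $|v_e|$. Let $F$ be their minimum spanning forest.

Call $e\in U$ *heavy* if its ends are joined by a path in $F$ all of whose edges $f$ have $|v_f|\le|v_e|$. Among $4k+1$ independent edges, all but the at most $k-1$ edges of a minimum spanning forest are heavy with respect to the others. By symmetry, an expected three quarters of $U$ or more is heavy.

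If $F$ joins the ends of $e$, then $v_e=\beta_e+\sum_f\pm v_f$, where the sum is over the path and $\beta_e$ is a known constant. Make two families of binary searches.

- In the sorted list of nonzero values $|v_f|$, $f\in F$, find the ratio of each value to the next larger one within $1/(4k^2)$. Products then give the ratio of each value to any larger one within $1/(4k)$.
- Locate each $|v_f|$, $f\in F$, among all the numbers $4|\beta_e|/j$ with $1\le j\le4k$.

Let $e$ be heavy, and let $x$ be the largest $|v_f|$ on its path. If $x=0$ or $|\beta_e|\ge kx$, then $v_e$ has the sign of $\beta_e$. Otherwise the answers confine $v_e/x$ to an interval of length at most $1/2$. Since $|v_e/x|\ge1$, this interval excludes zero.

So $\tilde O(k)$ tests shrink $U$ by a factor of four in expectation. Repeat $O(\log m)$ times, and abort if an edge remains. ∎

**Definition: instances.** An *instance* $I$ consists of at most $m$ known vectors $h_s$, each with a colour $\chi(s)\in V$. Its *scaled vectors* are $g_s=2^{-u_{\chi(s)}}h_s$. A *basis* is a subfamily that is a basis of their span.

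For a basis $B$ and $t\notin B$, write $h_t=\sum_{s\in B}\lambda_{ts}h_s$. Each nonzero $\lambda_{ts}$ gives an *edge* $e$ of $B$, between the colours $\chi(s)$ and $\chi(t)$, with value
$$f_e(u)=\log|\lambda_{ts}|+u_{\chi(s)}-u_{\chi(t)} .$$
This is the logarithm of the absolute coefficient of $g_s$ in $g_t$. For $\ell\ge0$, the basis is *$\ell$-good* if $f_e(u)\le\ell$ for all its edges.

For each possible list of colour counts of a basis, fix one basis of maximum volume with those counts, and call it *canonical*. There are at most $(m+1)^k$ canonical bases. They do not depend on $u$.

**Lemma 3.** Some canonical basis is $0$-good. If $B$ is $\ell$-good, the canonical basis with the same colour counts is $m(\ell+\log m)$-good.

*Proof:* Scaling multiplies the volumes of bases with equal counts by the same factor. So some canonical basis has maximum scaled volume, and it is $0$-good by Cramer's rule.

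Suppose $B$ is $\ell$-good. By Hadamard's inequality, every scaled volume is at most $(\sqrt m\,2^\ell)^m$ times that of $B$. The canonical basis with the same counts has scaled volume at least that of $B$. Apply Cramer's rule again. ∎

Fix $\gamma>0$ with $(20\gamma)^{1+\delta}\le\gamma\delta/2$. In particular $\gamma<1/20$. Put
$$c=\frac{2}{\log(1/(1-\gamma))}\ge2,\qquad \Gamma=\lceil(c+2)\log m\rceil+2 .$$
An edge is *active* if $f_e(u)>-\Gamma$. The *components of $B$* are the components of the graph on $V$ formed by its active edges. Lemma 2 finds them.

For $X\subseteq V$, define an instance $I(B,X)$ with colour set $X$. Take the vectors with colours in $X$, write them in the basis $B$, and delete the coordinates with colours outside $X$.

**Lemma 4.** Let $0\le\ell\le c\log m$. For each component $X$ of $B$, take an $\ell$-good basis of $I(B,X)$. Their union $B^*$ is an $(\ell+1)$-good basis of $I$.

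*Proof:* Write the scaled vectors in the scaled basis $B$, as the rows of a matrix $G_0+E$. Here $E$ holds the entries between different components, which are at most $2^{-\Gamma}$ in absolute value. Let $M$ and $E^*$ consist of the rows of $G_0$ and $E$ indexed by $B^*$.

The matrix $M$ is block diagonal and invertible, and the entries of $G_0M^{-1}$ are at most $2^\ell$ in absolute value. The rows of $G_0$ indexed by $B$ form the identity, so the same bound holds for $M^{-1}$. Thus the entries of $EM^{-1}$ are at most $m2^{\ell-\Gamma}\le1/(4m)$.

It follows that $\mathrm{Id}+E^*M^{-1}$ is invertible, and its inverse increases the maximum norm of a row vector by a factor of at most $4/3$. The coefficients in $B^*$ are the entries of
$$(G_0+E)(M+E^*)^{-1}=(G_0M^{-1}+EM^{-1})(\mathrm{Id}+E^*M^{-1})^{-1}.$$
They are at most $\frac43(2^\ell+\frac14)\le2^{\ell+1}$ in absolute value. ∎

A *guess* is a triple $(\ell,Y,p)$ with $Y\subseteq V$, $|Y|\ge(1-\gamma)k$ and $p\in\mathbb R^Y$, where the *scale* $\ell$ and the $p_i$ are constants. The guess is *true* if
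$$|(u_i-u_j)-(p_i-p_j)|\le\ell\quad\text{for all }i,j\in Y .$$

**Lemma 5.** Given $m^{O(k)}$ guesses, $\tilde O(k)$ tests suffice to find a value $\ell$, either a listed scale or $\infty$, such that no guess of smaller scale is true. If $\ell<\infty$, we also obtain a set $G$ of at least $(1-10\gamma)k$ colours, a colour $o\in G$ and constants $\mu_i$, with $\mu_o=0$, such that
$$|u_i-u_o-\mu_i|\le\ell\quad(i\in G).$$
Each $\mu_i$ with $i\ne o$ equals $p_i-p_o$ for some guess.

*Proof:* Initially all guesses are live. Let $\ell^*$ be a median of the live scales, and let $\mathcal A$ be the set of live guesses of scale at most $\ell^*$.

Call $(i,j)\in V^2$ *popular* if at least half of the guesses in $\mathcal A$ have $i,j\in Y$. Each guess misses at most $2\gamma k^2$ pairs, so at most $4\gamma k^2$ pairs are unpopular. For a popular pair, let $\mu_{ij}$ be a median among the values $p_i-p_j$ of these guesses. The pair *fails* if $|u_i-u_j-\mu_{ij}|>\ell^*$.

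Draw $O(\log m)$ uniform pairs and test the popular ones.

- If one fails, it refutes at least a quarter of $\mathcal A$. Delete those guesses.
- If none fails, record $\ell^*$ and the $\mu_{ij}$, and delete all guesses of scale at least $\ell^*$.

Either step removes at least an eighth of the live guesses, so none remain after $O(k\log m)$ steps. Let $\ell$ be the last recorded scale, or $\infty$ if there is none. Recorded scales decrease, and a true guess is deleted only by a record of no larger scale. So no true guess has scale below $\ell$.

With high probability, at most $\gamma k^2$ pairs fail at every record. Then, for the last record, at least half of the colours $o$ have at most $10\gamma k$ unpopular or failing pairs $(i,o)$. Try $O(\log m)$ random colours $o$, testing all their popular pairs, and abort if none works. Let $G$ consist of $o$ and all $i$ for which $(i,o)$ is popular and does not fail. ∎

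## 4. Basic batched location algorithm

### Finding a good basis

The plan is to find the finest scale at which most of $u$ is predictable. Just below that scale, the instance breaks into smaller components.

Let $J$ be either $I$ or an instance $I(B,X)$ with $B$ canonical and $X\subseteq V$. Take a canonical basis of $J$ and a tree of its edges on a colour set $Y$ with $|Y|\ge2$. The equations $f_e(p)=0$ on the tree determine $p\in\mathbb R^Y$, once one coordinate is set to zero. Call $(Y,p)$ a *pattern*. There are at most $2(m+1)^{2k}2^k(m^2+1)^k=m^{O(k)}$ patterns.

Let $\Theta$ be the set of numbers $|x-x'|$, where each of $x,x'$ is a difference $p_i-p_j$ in some pattern. Put $K=4m^2$ and $\ell_0=m\Gamma$. The *scales* are $\ell_0$ and all numbers $\theta/K>\ell_0$ with $\theta\in\Theta$.

Call a colour set *large* if it has at least $(1-\gamma)k$ colours, and *small* otherwise. The guesses are all combinations of a scale with a pattern on a large set.

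**Algorithm 1. Good basis**

```
Procedure GoodBasis(I)
begin
  1. if k = 1, return the canonical basis;
  2. apply Lemma 5 to the guesses, obtaining l;
  3. if l is infinite, B := any canonical basis;
     otherwise merge G into one colour, solve recursively,
       and let B be the canonical basis of I with the
       same colour counts as the result;
  4. solve I(B,X) recursively for each small component X of B;
  5. if B has a large component X, then
       J := I(B,X);  B' := the refined basis of J (see below);
       if l = l_0, take B' as the solution of J;
       otherwise solve J(B',Y) recursively for each
         component Y of B', and take the union;
  6. return the union of the solutions from steps 4 and 5;
end;
```

**Lemma 6.** Algorithm 1 returns a $(c\log k)$-good basis. It uses $\tilde O(k^{1+\delta})$ tests and $m^{O(m)}$ planning time.

*Proof:* We use induction on $k$. The case $k=1$ follows from Lemma 3.

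*Merging.* In step 3, a vector $h_s$ of colour $i\in G$ is replaced by $2^{-\mu_i}h_s$ and given colour $o$. The factor is computable, because pattern differences are signed sums of logarithms of known coefficients. The new instance has at most $1+10\gamma k<k$ colours.

Merging amounts to changing each $u_i$ by at most $\ell$. The recursive answer is therefore $(2\ell+c\log m)$-good for $I$. Since $\ell\ge\ell_0$, Lemma 3 shows that $B$ is $3m\ell$-good. So its active edges satisfy $|f_e(u)|\le3m\ell$.

At most one component $X$ of $B$ is large. Take a spanning tree of its active edges, let $(X,p)$ be the resulting pattern, and put $z=u-p$ on $X$. Summing along tree paths gives
$$|z_i-z_j|\le3m^2\ell\qquad(i,j\in X).\tag{1}$$
This also holds, trivially, when $\ell=\infty$.

*The refined basis.* If $\ell>\ell_0$, let $\ell'$ be the largest scale below $\ell$ and put $\epsilon=\ell'/m$. If $\ell=\ell_0$, put $\ell'=\ell_0$ and $\epsilon=1$. In both cases
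$$\theta\in\Theta,\quad\theta\le3m^2\ell\quad\Longrightarrow\quad\theta\le K\ell'.\tag{2}$$
Indeed, $\theta/K<\ell$, and $\theta/K$ is either a scale or at most $\ell_0$.

By Lemma 2, compare each $z_i-z_j$ with the $m^{O(1)}$ multiples of $\epsilon$ in $[-K\ell',K\ell']$. Let $U_{ij}$ be the smallest upper bound on $z_i-z_j$ given by these answers and (1), and let $U_{ii}=0$. The refined basis $B'$ is any canonical basis of $J$ whose edges all satisfy
$$f_e(p)+U_{\chi(s)\chi(t)}\le\epsilon.\tag{3}$$
It is found by planning alone. It is $\epsilon$-good because $f_e(u)=f_e(p)+z_{\chi(s)}-z_{\chi(t)}$.

To see that $B'$ exists, take a $0$-good canonical basis of $J$ and one of its edges, with $i=\chi(s)$ and $j=\chi(t)$. If $i=j$, then (3) is immediate. Otherwise $|f_e(p)|\in\Theta$, since the single edge $e$ defines a pattern. There are two cases.

- Suppose $|f_e(p)|\le K\ell'$. Since $z_i-z_j\le-f_e(p)$, the comparisons give $U_{ij}\le-f_e(p)+\epsilon$.
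- Suppose $|f_e(p)|>K\ell'$. Then $|f_e(p)|>3m^2\ell$ by (2). Now (1) and $f_e(u)\le0$ force $f_e(p)<-3m^2\ell$, while $U_{ij}\le3m^2\ell$.

So (3) holds in both cases.

*The components are small.* Suppose $\ell>\ell_0$. Then $\epsilon\ge\Gamma$, so the active edges of $B'$ satisfy $|f_e(u)|\le\epsilon$. A spanning tree of a large component of $B'$ would give a true guess of scale $m\epsilon=\ell'<\ell$. Lemma 5 excludes this.

*Quality.* Every recursive call in steps 4 and 5 has fewer than $(1-\gamma)k$ colours. By the choice of $c$, it returns a $(c\log k-2)$-good basis. The solution of $J$ is then $(c\log k-1)$-good, either by Lemma 4 or because $\epsilon=1$. A second use of Lemma 4 proves the claim for $I$.

*Cost.* Put $\kappa=k-1$. Outside its recursive calls, the procedure makes at most $A\kappa$ tests, where $A=\tilde O(1)$. The merged instance has parameter $\kappa_0\le20\gamma\kappa$. The other calls have disjoint colour sets, and their parameters satisfy $\kappa_i\le(1-\gamma)\kappa$ and $\sum_{i\ge1}\kappa_i\le\kappa$. Hence
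$$\sum_{i\ge0}\kappa_i^{1+\delta}\le\big((20\gamma)^{1+\delta}+(1-\gamma)^\delta\big)\kappa^{1+\delta}\le(1-\gamma\delta/2)\,\kappa^{1+\delta}.$$
By induction there are at most $2A\kappa^{1+\delta}/(\gamma\delta)$ tests. The same recurrence bounds the number of calls by $m^{O(1)}$, so the total abort probability stays small. Each call plans in time $m^{O(m)}$ by enumerating bases and patterns. ∎

Since $\delta$ is arbitrary, we absorb powers of $\log m$ into $m^\delta$ from now on.

### One round

**Lemma 7.** Let $H\subset\mathbb R^D$ be finite, let $\nu$ be a distribution on $H$, and let $m=8D$. Draw $h_1,\dots,h_m$ independently from $\nu$. Fix $a\in\mathbb R^D$, and suppose the values $y_s=h_s\cdot a$ are given.

Using their signs and $O(D^{1+\delta})$ tests, we can certify the sign of $h\cdot a$ on a subset of $H$ whose expected measure is at least $1/2$. Planning takes time $|H|^{O(1)}m^{O(m)}$.

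*Proof:* Let $Z$ be the span of the $h_s$ with $y_s=0$. Every $h\in Z$ is certified to have sign zero.

Form an instance from the other $h_s$, taken modulo $Z$, each with its own colour and with $u_s=\log|y_s|$. Thus $g_s=h_s/|y_s|$. Lemma 6 gives a basis $B$ in which all the $g_s$ have coefficients of absolute value at most $\Lambda=m^{\lceil c\rceil}$. If the instance is empty, take $B$ empty.

*Most forms have little cancellation.* Call $h$ *ordinary* in either of two cases:

- $h\in Z$;
- $h\cdot a\ne0$, and modulo $Z$ the vector $h/|h\cdot a|$ is a combination of at most $D$ of the $g_s$, with coefficients in $[-1,1]$.

Among $m+1$ vectors, all but at most $D$ are ordinary with respect to the others. To see this, choose a basis among the vectors orthogonal to $a$. Modulo its span, choose a maximum volume basis among the remaining scaled vectors. Every vector not chosen is ordinary, by Cramer's rule. By symmetry, a fresh $h\sim\nu$ is ordinary with probability at least $7/8$.

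For $h\notin Z$ in the span of the sample, write $h\equiv\sum_{s\in B}\lambda_sh_s$ modulo $Z$. Then $h\cdot a=\sum_s\lambda_sy_s$. If $h$ is ordinary, then
$$|\lambda_sy_s|\le D\Lambda\,|h\cdot a|\qquad(s\in B).\tag{4}$$

*Comparisons determine the sign.* Put $Q=2D^2\Lambda$. Suppose we know how $|\lambda_sy_s|$ compares with $(j/Q)|\lambda_ty_t|$, for all $s,t\in B$ and $1\le j\le Q$. Then we know a largest term, say $\lambda_ty_t$. We can confine $h\cdot a/|\lambda_ty_t|$ to an interval of length $D/Q=1/(2D\Lambda)$.

Certify the sign whenever this interval excludes zero. By (4), it does so for every ordinary $h$.

*Making the comparisons.* When $\lambda_s\lambda_t\ne0$, the comparison is between $u_s-u_t$ and a constant $\tau_{stj}(h)$. The other comparisons need no test.

For each triple $(s,t,j)$, choose $O(D^2Q)$ quantiles of $\tau_{stj}$ so that each open interval they leave has $\nu$-measure at most $1/(8D^2Q)$. One use of Lemma 2 locates all the differences $u_s-u_t$ among their quantiles. A comparison remains unknown only if $\tau_{stj}(h)$ lies in the same open interval as $u_s-u_t$. Summed over the triples, this affects measure at most $1/8$.

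Make the abort probability at most $1/8$, and certify nothing after an abort. The total expected loss is at most $3/8$. ∎

### Sharing the work

**Lemma 8.** Let $H,\nu$ be as above, and let $R\ge1$ be an integer. In time
$$O(nRD^{1+\delta})+|H|^{O(1)}2^{O(RD^{1+\delta})},$$
any $n$ vectors in $\mathbb R^D$ can be split into $2^{O(RD^{1+\delta})}$ classes. Each class carries a partial sign vector on $H$ that is correct for all its members. For each input vector, the uncertified part of $H$ has expected measure at most $2^{-R}$.

*Proof:* Run $R$ rounds of Lemma 7. In each round, condition $\nu$ on the part of $H$ that is still uncertified, and stop if that part has measure zero. Its expected measure at least halves in every round.

A class consists of the vectors that have given identical answers so far. Its members share the next sample and the next random choices. This does not change the distribution of the process seen by any one vector.

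The answers form a ternary tree of depth $O(RD^{1+\delta})$. Planning depends only on the path in this tree and on the shared choices. It is therefore done once per node, when the node is first reached.

At the start of a round, Lemma 1 computes the values $y_s$ for a whole class. This costs $O(D^{1+\delta})$ per member, plus $D^{O(1)}$ per class. All remaining work on an individual vector consists of its tests. ∎

*Proof of Theorem 1:* Use homogeneous coordinates, so that $D=d+1$. Apply Lemma 8 with uniform $\nu$ and $R=\lceil2\log N\rceil$. A point has some uncertified sign with probability at most $N2^{-R}\le1/N$. For such a point, evaluate all $N$ forms and store its sign vector separately. This adds $O(d)$ expected time per point. ∎

## 5. Pruning algorithm

Theorem 2 must handle balls that are not known in advance. Lift each point $p$ to $a=(p,\|p\|^2,1)\in\mathbb R^D$, where $D=d+2$. Its position relative to $B(C,\rho)$ is the sign of $x\cdot a$ for
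$$x=(-2C,\;1,\;\|C\|^2-\rho^2).$$
Halfspaces are also linear in $a$. So it suffices to handle every $x\in\mathbb R^D$.

### A finite set of forms

Let $S$ consist of the $D$ coordinate vectors and $(Dr)^{O(1)}$ random lifted points. Call $h,h'$ *compatible* if no member of $S$ has strictly opposite signs on them.

The ranges $\{a:h\cdot a>0>h'\cdot a\}$ have VC-dimension $O(D)$. By the $\epsilon$-net theorem [14], with probability at least $3/4$ the sample meets every such range that holds more than $n/(2D^2r)$ points. In that case
$$\#\{a:h\cdot a>0>h'\cdot a\}\le\frac n{2D^2r}\quad\text{for all compatible }h,h'.\tag{5}$$

For every independent set of $D-1$ members of $S$, put two opposite normals of its span into $H$. Then $|H|\le(Dr)^{O(D)}$.

**Lemma 9.** Every $x\ne0$ is a positive combination of at most $D$ pairwise compatible members of $H$. These can be found in time $(Dr)^{O(D)}$.

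*Proof:* Consider the cone of vectors $y$ such that, for every $a\in S$, the number $y\cdot a$ is zero or has the sign of $x\cdot a$. Any two of its members are compatible. The cone is pointed because $S$ contains the coordinate vectors, so its extreme rays are generated by members of $H$.

Find a member $h$ of $H$ in the cone. Subtract from $x$ the largest multiple of $h$ that leaves it in the cone. The remainder has a new zero sign, so its own cone is a proper face of the old one. Repeating at most $D$ times reaches zero. ∎

Put
$$\eta=\frac1{2Dr},\qquad T=\Big\lceil\frac{16\log|H|}\eta\Big\rceil,\qquad R=\Big\lceil\log\frac{32}\eta\Big\rceil .$$
If $n<T$, Theorem 2 holds with singleton classes and direct evaluation. Assume $n\ge T$.

**Algorithm 2. Pruning for all balls**

```
Procedure Prune(P, r)
begin
  draw S and build H;
  split P into T chunks of at most 2n/T points each;
  w(h) := 1 for all h in H;
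  for t := 1 to T
    apply Lemma 8 to chunk t, with nu proportional to w;
    for each h in H
      L_t(h) := (points of chunk t uncertified for h) / (2n/T);
      w(h) := w(h) * (1 + L_t(h));
  if check (a) or check (b) below fails, start again;
end;
```

The two checks use only the sizes and partial sign vectors of the classes.

(a) Every $h\in H$ is uncertified for at most $\eta n$ points.

(b) For all compatible $h,h'\in H$, at most $n/(2D^2r)$ points are certified to satisfy $h\cdot a>0>h'\cdot a$.

*Proof of Theorem 2:* By Lemma 8, each chunk multiplies the total weight by at most $1+2^{-R}$ in conditional expectation. Since $0\le L_t(h)\le1$, the final weight of $h$ is at least $2^{\sum_tL_t(h)}$. Jensen's inequality gives
$$\mathbb E\max_h\sum_tL_t(h)\le\log|H|+2T\,2^{-R}\le\eta T/8 .$$
So the largest number of points uncertified for a single $h$ has expectation at most $\eta n/4$. Check (a) therefore passes with probability at least $3/4$. Check (b) passes whenever (5) holds. The expected number of attempts is at most two.

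Given $x\neq0$, decompose it by Lemma 9. Mark a class as undecided if one of the resulting forms is uncertified on it, or if two of them have strictly opposite signs on it. By the checks, these classes hold at most
$$D\eta n+D^2\frac n{2D^2r}=\frac nr$$
points. On every other class, all terms of the decomposition have known signs and no two are opposite. This determines the sign of $x\cdot a$, including the case of zero.

Finally, $T=(Dr)^{O(1)}$ and $R=O(\log(Dr))$. The calls to Lemma 8 cost $O(nD^{1+\delta}\log(Dr))$ in total, apart from their overheads. Those overheads, the number of classes, the checks and the query time are all bounded by $(Dr)^{O(D^{1+\delta})}$. Running the construction with $\delta/2$ absorbs the factors $\log D$. ∎

### Extension for exact solver

*Proof of Corollary 3:* We use Clarkson's loop [7]. If $n\le d^5$, call the solver of [8]. Otherwise build the classes of Theorem 2 with $r=d$, using $\delta/2$. The points outside any ball can then be listed in time $O(n)+2^{O(d^{1+\delta})}$.

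Start with $W=\emptyset$, and repeat the following steps.

1. Draw a uniform subset $S'$ of $s=d^5$ points, and compute the MEB of $S'\cup W$ by [8].
2. List the set $A$ of points outside it. If $A$ is empty, return the ball.
3. If $|A|\le2(d+1)n/s$, add $A$ to $W$.

An MEB is determined by at most $d+1$ points. So, among $s+1$ sampled points, at most $d+1$ lie outside the MEB of $W$ and the other $s$. By symmetry, $\mathbb E|A|\le(d+1)n/s$. Each iteration therefore stops or adds $A$ with probability at least $1/2$.

Fix at most $d+1$ points that determine the MEB of $P$. A trial ball has at most the optimal radius, so if it contains these points, it is the MEB by uniqueness. Thus each nonempty $A$ contains one of them that is not yet in $W$. There are at most $d+1$ additions, and $O(d)$ iterations in expectation.

Since $|W|=O(n/d^3)$, each call to [8] costs $O(n/d)+2^{O(\sqrt{d\log d})}$. The loop takes expected time $O(nd)+2^{O(d^{1+\delta})}$. Adding the cost of building the classes proves the corollary. ∎

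## 6. Conclusion

For sufficiently large batches of real points, point location costs within a factor $O(d^\delta)$ of its information bound when $N\ge d^2$. The same method gives a safe form of the pruning sought in [1], valid for all later balls at once.

The overheads are exponential in $d$, so the algorithms are not practical. It remains open whether exact MEB admits a leading term $O(nd^{1+\delta})$ together with a subexponential overhead.

## Reference

1. Tian Bo: Bouncing Bubble - A fast algorithm for Minimal Enclosing Ball problem.
2. S. Meiser: Point location in arrangements of hyperplanes. Information and Computation 106 (1993).
3. E. Ezra, S. Har-Peled, H. Kaplan and M. Sharir: Decomposing arrangements of hyperplanes: VC-dimension, combinatorial dimension, and point location. arXiv:1712.02913.
4. M. Hopkins, D. Kane, S. Lovett and G. Mahajan: Point location and active learning: learning halfspaces almost optimally. FOCS 2020, arXiv:2004.11380.
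5. B. Chazelle and E. Welzl: Quasi-optimal range searching in spaces of finite VC-dimension. Discrete & Computational Geometry 4 (1989).
6. J. Matoušek: Efficient partition trees. Discrete & Computational Geometry 8 (1992).
7. K. L. Clarkson: Las Vegas algorithms for linear and integer programming when the dimension is small. Journal of the ACM 42 (1995).
8. B. Gärtner: A subexponential algorithm for abstract optimization problems. SIAM Journal on Computing 24 (1995). See also B. Gärtner and E. Welzl: Linear programming - randomization and abstract frameworks. STACS 1996.
9. Strongly Polynomial Linear Programming in $O(nm^2+m^{50})$ Operations. arXiv:2612.15390 (2026).
10. D. Kane, S. Lovett, S. Moran and J. Zhang: Active classification with comparison queries. FOCS 2017.
11. B. Awerbuch and R. Kleinberg: Online linear optimization and adaptive routing. Journal of Computer and System Sciences 74 (2008).
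12. D. Karger, P. Klein and R. Tarjan: A randomized linear-time algorithm to find minimum spanning trees. Journal of the ACM 42 (1995).
13. G. Lotti and F. Romani: On the asymptotic complexity of rectangular matrix multiplication. Theoretical Computer Science 23 (1983), 171–185.
14. D. Haussler and E. Welzl: $\epsilon$-nets and simplex range queries. Discrete & Computational Geometry 2 (1987).
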